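\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Top}{\mathrm{Top}}

\title{The Limits of Noise Resilience in Learning-Augmented\\ Online Allocation: Nash Welfare and Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online allocation, divisible items arrive one at a time and must be split among $m$ agents so as to optimize a function of their utilities or costs. Cohen and Panigrahi (ICALP 2023) showed that a proportional rule with one learned parameter per agent is nearly optimal for every monotone homogeneous objective. If the parameters have multiplicative error $\eta$, the rule loses a factor of at most $\eta$. They proved that a linear loss is unavoidable for the Santa Claus problem, and that for makespan it can be reduced to $\Theta(\log\eta)$ by correcting the parameters online.

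We determine the loss for their other two main objectives when the number of agents is large. For Nash welfare, correction is impossible: for any fixed $\e>0$, every online algorithm loses a factor of $(1-\e)\eta$ on some instance with $2^{O(\eta\log^3\eta)}$ agents. If the true parameters are nearly optimal and each agent's total value is known, the competitive ratio is still $\Omega(\min\{\eta,\log m/(\log\log m)^3\})$, which is tight up to the $\log\log m$ factors. For $\ell_p$-norm minimization, we give an algorithm that, knowing $\eta$, loses only $O(\log\eta)$ for every $p$. This yields the tight bound $\Theta(\min\{p,\log\eta,\log m\})$. The improvement does not extend to all norms: in sufficiently high dimension, there are symmetric norms for which the loss is again at least $(1-\e)\eta$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Predictions can remove strong lower bounds for online problems, but they are rarely exact. An algorithm that uses them should therefore be judged also by how it behaves when they are wrong. We study this question for \emph{online allocation}. Here, divisible items arrive in sequence, each with a utility or cost for each of $m$ agents, and every item has to be split on arrival. The standard goals are to maximize the smallest utility (the Santa Claus problem) or the geometric mean of the utilities (Nash welfare), and to minimize the largest cost (makespan) or the $\ell_p$-norm of the costs.

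Building on work of Lattanzi \emph{et al.}~\cite{LLMV20} and Li and Xian~\cite{LX21} on makespan, Cohen and Panigrahi~\cite{CP23} gave one rule for all these problems. Agent $i$ has a learned parameter $w_i$. It receives a share of item $j$ proportional to $w_i\,p_{i,j}^{\alpha}$, where $p_{i,j}$ is its utility or cost and $\alpha$ is a fixed exponent. For every monotone and homogeneous objective, suitable parameters and exponent make this rule nearly optimal.

\smallskip\noindent{\bf Errors in the Parameters.}
Suppose that the algorithm receives a vector $\hw$ in place of the true vector $\bw$, and that the ratio of any two coordinates is off by a factor of at most $\eta\ge2$. The \emph{loss} of the algorithm is the factor by which its objective value is worse than that of the proportional allocation with $\bw$. An algorithm that simply trusts $\hw$ has loss at most $\eta$ for every monotone homogeneous objective~\cite{CP23}.

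One can hope to do better, since the arriving items carry evidence about which parameters are wrong. Cohen and Panigrahi settled this for two objectives: the optimal loss is $\Theta(\log\eta)$ for makespan and $\Theta(\eta)$ for Santa Claus. For Nash welfare, $\ell_p$-norms and the remaining objectives, their bound is $\eta$. We ask how far this bound can be improved.

The two known cases do not suggest an answer. The Santa Claus lower bound hides a single needy agent among many, and one agent has little effect on a geometric mean. The makespan algorithm compares every load with one common threshold, whereas an optimal solution for an $\ell_p$-norm can have very unequal loads, which the algorithm does not know.

\subsection{Our Results}

Our main result is that for Nash welfare the bound $\eta$ cannot be improved even by a constant factor. The \emph{monopolist value} of an agent is its total value for all items. All our lower bounds hold for randomized algorithms against an oblivious adversary.

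\begin{theorem}[Informal]\label{thm:nash-informal}
Fix $\e>0$. For Nash welfare, every online algorithm has loss at least $(1-\e)\eta$ on some instance with $2^{O(\eta\log^3\eta)}$ agents. If the true parameters are promised to be $(1-\e)$-optimal, the competitive ratio on $m$ agents is
\[
\Omega\left(\min\left\{\eta,\ \frac{\log m}{(\log\log m)^3}\right\}\right).
\]
Both bounds hold even if all monopolist values are equal and known.
\end{theorem}

Known monopolist values alone give a ratio of $O(\log m)$~\cite{BGGJ22}, and the noisy parameters alone give $O(\eta)$. So, up to $\log\log m$ factors, the two predictions together are worth no more than the better one. This also shows that when monopolist values are known, a lower bound of $\Omega(\eta)$ needs a number of agents exponential in $\eta$.

The same instances apply to $p$-mean welfare with $0<p\le1$. For sufficiently many agents, they give a ratio of $\Omega(\min\{\eta,\,1/(p\log^3(2/p))\})$. This is nearly tight, because the ratio $1/p$ is achievable without predictions (\cite{DJ12}; see also~\cite{HLSW25}).

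\smallskip\noindent{\bf Minimization of $\ell_p$-Norms.}
For these objectives, the dependence on $\eta$ can be improved exponentially.

\begin{theorem}[Informal]\label{thm:lp-informal}
For every $p\ge1$, there is a deterministic online algorithm for $\ell_p$-norm minimization that, given $\hw$ and $\eta$, has loss $O(\min\{p,\log\eta,\log m\})$. This is optimal up to a constant factor, even if the true parameters are nearly optimal.
\end{theorem}

The algorithm does not need to know $\eta$ if it is instead given the target objective value, as the makespan algorithm of~\cite{CP23} is.

\smallskip\noindent{\bf General Norms.}
One might now expect a logarithmic loss for every norm of the costs. This is false.

\begin{theorem}[Informal]\label{thm:norm-informal}
Fix $\e>0$. For every $\eta$, there is a monotone norm on $2^{O(\eta)}$ agents for which every online algorithm has loss at least $(1-\e)\eta$. There is also such a norm for which the competitive ratio is $\Omega(\eta)$ when the true parameters are $(1+\e)$-optimal. With $2^{2^{O(\eta)}}$ agents, both norms can be made symmetric.
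\end{theorem}

\smallskip\noindent{\bf Comparison to Prior Work.}
The bound $O(\log\eta)$ was known for makespan, first for restricted assignment~\cite{LLMV20} and then in general~\cite{CP23}. For Nash welfare and for $\ell_p$-norms with finite $p$, we know of no earlier bound in terms of $\eta$ other than the upper bound $\eta$. With monopolist values and no learned parameters, Banerjee \emph{et al.}~\cite{BGGJ22} proved a nearly logarithmic lower bound for Nash welfare, and Huang \emph{et al.}~\cite{HLSW25} proved $\Omega(\log m/\log\log m)$. Theorem~\ref{thm:nash-informal} shows that almost the same bound holds when the algorithm is also given nearly optimal parameters with error only $\eta=\log m$.

\subsection{Our Techniques}

The basic step of the Nash welfare lower bound is a \emph{contest}: an item that $R$ agents value equally. Later it turns out that one of them, chosen at random, needed the item, while the others receive much more valuable items. The algorithm gives this \emph{winner} an expected share of $1/R$. Making earlier items irrelevant by rapidly growing values is an idea from~\cite{BGGJ22}. To turn it into a loss of $R$ in Nash welfare, almost every agent must win a contest. Hence a typical agent must first lose about $R$ contests.

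The difficulty is to find true parameters that serve all the winners. Each winner needs a much larger parameter than the agents it beats. If these agents later win contests of their own, the parameters must decrease geometrically along a long chain. This makes $\eta$ exponential in $R$, so the approach gives only a logarithmic bound.

We use just two parameter values, $1$ and $\eta$. A small set of \emph{light} agents, with parameter $1$, supplies the losers of all contests that matter. To keep the algorithm from recognizing them, we add many contests that will not matter, and we postpone the decision of who is light. Agents are arranged in arrays, each of which will have exactly one light column. We let $R$ arrays compete position by position and freeze one of them at random. The others are merged, which commits them to a common light column without saying which one. When that column is eventually fixed, the same column of the frozen array consists of winners. Any other column of the frozen array can still be light, so we delete the winners and recurse. In the end almost all agents are winners.

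For $\ell_p$-norms, we multiply the predicted share of each agent by a small negative power of its marginal cost. With the power $-(\ln\eta)/p$, an error of $\eta$ in a parameter has the same effect as rescaling that agent's load by a constant. The analysis can therefore treat the prediction as exact. An agent can then receive much more than its true share only if its marginal cost is far below the average. This bounds the norm of the excess load by a $1-\Omega(1/\log\eta)$ fraction of the norm of the total load, and the triangle inequality finishes the proof.

Our lower bounds for norms are simpler, and adapt the nested instance of Azar, Naor and Rom~\cite{ANR95}. To make the norm symmetric, we represent coordinates by groups of very different sizes, a device familiar from the theory of symmetric bases (see, e.g.,~\cite{Lin72}).

\subsection{Related Work}

See~\cite{MV22} for an overview of algorithms with predictions. Lavastida \emph{et al.}~\cite{LMRX21} studied the learnability of proportional weights and their behavior when the instance changes. In a later paper, Cohen and Panigrahi~\cite{CP25} extended their framework to steps that offer a set of vector-valued options, which covers routing.

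Without predictions, the optimal competitive ratio is $\Theta(\min\{p,\log m\})$ for $\ell_p$-norms~\cite{AAG95,ANR95} and $\Theta(m)$ for Nash welfare~\cite{BGGJ22}. Better ratios for Nash welfare are possible on balanced instances~\cite{HLSW23}. Barman, Khan and Maiti~\cite{BKM22} and Huang \emph{et al.}~\cite{HLSW25} studied $p$-mean welfare with equal monopolist values.

\smallskip\noindent{\bf Organization.}
Section~\ref{sec:prelim} contains the definitions and formal statements. We treat Nash welfare and $p$-means in Section~\ref{sec:nash}, $\ell_p$-norms in Section~\ref{sec:lp}, and general norms in Section~\ref{sec:norms}.

\section{Preliminaries and Results}\label{sec:prelim}

\subsection{Problem Definition}

There are $m$ agents and $n$ items. When item $j$ arrives, the algorithm sees its \emph{weights} $p_{i,j}$ and irrevocably chooses shares $x_{i,j}\ge0$ with $\sum_i x_{i,j}=1$. The \emph{load} of agent $i$ is $\ell_i=\sum_j p_{i,j}x_{i,j}$, and its monopolist value is $\sum_j p_{i,j}$. We either maximize
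\[
\NW(\ell)=\Big(\prod_i\ell_i\Big)^{1/m}
\qquad\text{or}\qquad
M_p(\ell)=\Big(\frac1m\sum_i\ell_i^p\Big)^{1/p}\quad(0<p\le1),
\]
or minimize a monotone norm of $\ell$. A norm is \emph{symmetric} if it is invariant under permutations of the coordinates. We write $\OPT$ for the offline optimum and $\ALG$ for the value obtained by the algorithm. Competitive ratios and losses are written as numbers that are at least $1$, and refer to $\E[\ALG]$ for randomized algorithms. The base of $\log$ is $2$.

\subsection{Proportional Allocations with Noisy Parameters}

We follow the model of~\cite{CP23}. Along with its weights, item $j$ has \emph{transformed weights} $g_{i,j}\ge0$, not all zero. A vector $\bw$ of positive parameters defines the shares
\[
x_{i,j}(\bw)=\frac{g_{i,j}\,w_i}{\sum_k g_{k,j}\,w_k},
\]
and we write $\ell(\bw)$ for the resulting loads. Our upper bound allows arbitrary transformed weights, provided that $0<p_{i,j}<\infty$ whenever $g_{i,j}>0$. Our lower bounds use $g_{i,j}=p_{i,j}^\alpha$, with any exponent $\alpha>0$ for maximization and any $\alpha<0$ for minimization. As in the lower bounds of~\cite{CP23}, an agent that cannot use an item has weight $0$ (maximization) or $\infty$ (minimization), and then $g_{i,j}=0$.\footnote{For a fixed $\alpha>0$, respectively $\alpha<-1$, these weights can be replaced by sufficiently small, respectively large, positive numbers. This changes our bounds by an arbitrarily small amount.}

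The algorithm is given a vector $\hw$ in advance. This vector is \emph{$\eta$-approximate} to $\bw$ if $\hat w_i/\hat w_k\le\eta\,w_i/w_k$ for all agents $i,k$. In particular, the all-ones vector $\mathbf 1$ is $\eta$-approximate to every vector in $[1,\eta]^m$.

\begin{fact}[{\cite[Lemma 5.1]{CP23}}]\label{fact:trust}
If $\hw$ is $\eta$-approximate to $\bw$, then $\ell_i(\bw)/\eta\le\ell_i(\hw)\le\eta\,\ell_i(\bw)$ for every agent $i$.
\end{fact}

We call $\bw$ \emph{$(1\pm\e)$-optimal} if the objective value of $\ell(\bw)$ is within that factor of $\OPT$.

\smallskip\noindent{\bf Maximization Objectives.}
The following theorem has a free parameter $R$, the number of agents in a contest.

\begin{theorem}\label{thm:nash}
For every $\e\in(0,1)$ there is a constant $C_\e$ with the following property. Let $R\ge2$ be an integer, let $\Lambda=C_\e R\log^3R$, and let $m\ge2^{\Lambda}$ and $\eta\ge1$. For every randomized online algorithm that is given $\hw=\mathbf 1$, there are an instance with $m$ agents and a vector $\bw\in\{1,\eta\}^m$ such that, for Nash welfare,
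\[
\NW(\ell(\bw))\ \ge\ (1-\e)\,\frac{\eta}{\eta+R-1}\cdot\OPT
\qquad\text{and}\qquad
\E[\ALG]\ \le\ \frac{(1+\e)^2}{R}\cdot\OPT .
\]
All monopolist values in the instance equal a number that depends only on $R$ and $\e$. For $0<p\le1/\Lambda$, the same statement holds for $M_p$, with an absolute constant in place of $(1+\e)^2$.
\end{theorem}

With $R=\lceil\eta/\e\rceil$, the loss is at least $(1-\e)\eta/(1+\e)^3$. With any $R\le\e\eta$, the vector $\bw$ is $(1-2\e)$-optimal and the competitive ratio is $\Omega(R)$. We take the largest such $R$ that satisfies the conditions on $m$ and $p$; if there is none, the claimed bounds are trivial. After rescaling $\e$, this gives Theorem~\ref{thm:nash-informal} and the bound for $p$-means stated after it.

\smallskip\noindent{\bf Minimization Objectives.}
Our algorithm for $\ell_p$-norms has a tuning parameter $\kappa$, and its guarantee holds for all values of $\eta$ at once.

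\begin{theorem}\label{thm:lp}
Let $1\le p<\infty$ and $0<\kappa\le p$. There is a deterministic online algorithm that is given only $p$, $\kappa$ and $\hw$ in advance, and whose loads satisfy
\[
\|\ell\|_p\ \le\ e\,(1+\kappa)\,\eta^{1/\kappa}\,\|\ell(\bw)\|_p
\]
for all $\bw$ and $\eta$ such that $\hw$ is $\eta$-approximate to $\bw$.
\end{theorem}

If $\ln\eta\le p$, the choice $\kappa=\ln\eta$ gives loss at most $e^2(1+\ln\eta)$. Combining this with the ratio $O(\min\{p,\log m\})$ that is achievable without predictions~\cite{AAG95} gives the upper bound in Theorem~\ref{thm:lp-informal}. The matching lower bound is Lemma~\ref{lem:lp-lower}.

\begin{theorem}\label{thm:norm}
For every $\e\in(0,1)$ and integer $T\ge1$, there is a monotone norm $f$ on $2^{O_\e(T)}$ agents with the following property. For every exponent $\alpha<0$ there is a vector $\hw$ such that, for every $\eta\ge1$ and every randomized online algorithm that is given $\hw$, some instance and some $\bw$ to which $\hw$ is $\eta$-approximate satisfy
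\[
\OPT\ge1,\qquad f(\ell(\bw))\le(1+\e)^2\,(1+T/\eta),\qquad \E[\ALG]\ge T .
\]
The same holds for a monotone symmetric norm on $2^{2^{O_\e(T)}}$ agents.
\end{theorem}

The choices $T=\lceil\eta/\e\rceil$ and $T=\lfloor\e\eta\rfloor$ give the two parts of Theorem~\ref{thm:norm-informal}, after rescaling $\e$. (The second part is trivial if $\e\eta<1$.)

\section{The Lower Bound for Nash Welfare}\label{sec:nash}

This section proves Theorem~\ref{thm:nash}. Its core is a combinatorial lemma that does not mention weights. A \emph{contest} is a set of $R$ agents. A \emph{sharing strategy} sees a sequence of contests online, and divides at most one unit among the members of each contest when it appears. The strategy may be randomized.

\begin{lemma}\label{lem:contest}
For every integer $R\ge2$ and $\delta\in(0,1)$, there is an integer $L=O(\frac R\delta\log\frac2\delta)$ such that the following holds for all $m\ge R^L$. There is a random finite sequence of contests on $m$ agents, together with two disjoint random sets of agents, the \emph{light} agents and the set $W$ of \emph{winners}, such that:
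\begin{enumerate}
\item[(a)] Every agent is in at most $L$ contests. All members of a contest have been in the same number of earlier contests.
\item[(b)] Every winner is in some contest, and all other members of its last contest are light.
\item[(c)] The number $|W|$ is not random, and $|W|\ge(1-\delta)m$.
\item[(d)] For every sharing strategy, the expected sum over all winners of their shares in their last contests is at most $|W|/R$.
\end{enumerate}
\end{lemma}

We first derive the theorem from the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Apply Lemma~\ref{lem:contest} with $\delta=\e/\log R$. Let $B=\lceil9R/\e\rceil$ and $A=2B^{L+1}$. Since $\log A=O(L\log B)$, we have $\log A\le\Lambda$ for a suitable $C_\e$. Hence $m\ge A\ge R^L$.

\smallskip\noindent{\bf The instance.}
The items arrive in three stages.
\begin{enumerate}
\item There is one item for each contest, in order. If the contest is the $r$th one for its members, the item has weight $B^r$ for them and $0$ for everyone else.
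\item For each agent $i\notin W$, there is a private item of weight $B^{L+1}$ for $i$ and $0$ for everyone else.
\item One final item raises the monopolist value of every agent to exactly $A$.
\end{enumerate}
The \emph{main item} of a winner is the item of its last contest. The main item of any other agent is its private item. By (b), different agents have different main items. Let $v_i\in[B,B^{L+1}]$ be the weight of the main item of agent $i$. The other items of the first two stages have total weight at most $v_i/(B-1)$ for this agent. In particular, the weights of the final item lie between $0$ and $A$.

For any allocation, write
\[
r_i=\ell_i/v_i=y_i+d_i,
\]
where $y_i\le1$ is the share of agent $i$ in its main item and $d_i\ge0$ accounts for all other items. Then
\begin{equation}\label{eq:rest}
\sum_i d_i\ \le\ \frac{m}{B-1}+\frac AB\ \le\ \frac{3m}{B}.
\end{equation}

\smallskip\noindent{\bf The optimum and the true parameters.}
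Giving every agent its main item shows that $\OPT\ge\NW(v)$. By~\eqref{eq:rest} and the AM--GM inequality, $\OPT\le(1+3/B)\NW(v)\le(1+\e)\NW(v)$.

Set $w_i=1$ for light agents and $w_i=\eta$ for all others. The members of a contest have equal weights for its item. So by (b), each winner receives the share $\eta/(\eta+R-1)$ of its main item. Every other agent receives its whole main item. Thus
\begin{equation}\label{eq:true}
\ell_i(\bw)\ \ge\ \frac{\eta}{\eta+R-1}\,v_i\qquad\text{for all }i,
\end{equation}
which proves the first inequality of the theorem for every outcome of the construction.

\smallskip\noindent{\bf The online algorithm.}
On the first stage, the algorithm acts as a sharing strategy. Let $s_i=R$ for $i\in W$ and $s_i=1$ otherwise, and let $X=\frac1m\sum_i s_ir_i$ for the allocation of the algorithm. By (d), we have $\E[\sum_i s_iy_i]\le m$. Together with~\eqref{eq:rest}, this gives
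\begin{equation}\label{eq:X}
\E[X]\ \le\ 1+3R/B\ \le\ 1+\e .
\end{equation}
By (c) and the AM--GM inequality,
\[
\frac{\ALG}{\OPT}\ \le\ \Big(\prod_i r_i\Big)^{1/m}
=R^{-|W|/m}\Big(\prod_i s_ir_i\Big)^{1/m}\ \le\ R^{\delta-1}X .
\]
Since $R^\delta=2^\e\le1+\e$, we get $\E[\ALG/\OPT]\le(1+\e)^2/R$. The expectation is over both the instance and the coins of the algorithm. Hence some fixed instance satisfies the second inequality of the theorem.

\smallskip\noindent{\bf Extension to $p$-means.}
Let $0<p\le1/\Lambda$, so that $p\ln A\le1$. Then $1\le v_i^p\le e$ for all $i$, and the probability vector $z_i=v_i^p/\sum_kv_k^p$ satisfies $z_i\le e/m$. For every allocation, \eqref{eq:rest} gives
\[
\frac{M_p(\ell)}{M_p(v)}=\Big(\sum_i z_ir_i^p\Big)^{1/p}\ \le\ \sum_i z_ir_i\ \le\ 1+\frac{3e}{B}\ \le\ 1+\e .
\]
So $M_p(v)\le\OPT\le(1+\e)M_p(v)$, and the claim about $\bw$ follows from~\eqref{eq:true}.

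For the algorithm, let $q=p/(1-p)$. From $A\ge B^2$ we get $p\le1/2$ and $q\ln R\le1$. Therefore $R^q-1\le2q\ln R$. The agents outside $W$ have total $z$-weight at most $e\delta$, so
\[
\Big(\sum_i z_is_i^{-q}\Big)^{1/q}\ \le\ \frac1R\big(1+2e\delta q\ln R\big)^{1/q}\ \le\ \frac{R^{2e\delta}}{R}\ \le\ \frac{64}{R}.
\]
Since $1/p=1+1/q$, H\"older's inequality gives
\[
\frac{\ALG}{\OPT}\ \le\ \Big(\sum_i z_ir_i^p\Big)^{1/p}
\ \le\ \Big(\sum_i z_is_ir_i\Big)\Big(\sum_i z_is_i^{-q}\Big)^{1/q}\ \le\ \frac{64e\,X}{R}.
\]
We conclude by~\eqref{eq:X} as before.
\end{proof}

\subsection{Hiding the Light Agents: Proof of Lemma~\ref{lem:contest}}

Set
\[
K=\lceil3/\delta\rceil,\qquad T=\lceil R\ln(3K/\delta)\rceil,\qquad L=KT .
\]
A \emph{block} of width $k$ is a rectangular array of distinct agents with $k$ columns. The procedure below takes an ordered list of disjoint blocks of width $k$ and equal height. The length of the list must be a multiple of $R^{T(k-1)}$. The procedure announces contests, and eventually \emph{marks} one column of each input block.

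\begin{framed}
\noindent{\bf Procedure} $\textsc{Mark}_k$.

\smallskip\noindent
If $k=1$, mark the only column of each block and return. Otherwise, call the input blocks the \emph{level-$0$ blocks}, and run two phases.

\smallskip\noindent
\emph{Forward phase.} For $t=1,\dots,T$:
\begin{enumerate}
\item Split the list of level-$(t-1)$ blocks into consecutive groups of $R$ blocks. For each group and each position in the array, announce the contest consisting of the $R$ agents in that position.
\item For each group, draw an independent uniform index in $\{1,\dots,R\}$. The block with that index is \emph{frozen in round $t$}. Stack the other $R-1$ blocks on top of each other to form a \emph{level-$t$ block} of width $k$, the \emph{partner} of the frozen block. List the level-$t$ blocks, and also the frozen blocks, in the order of their groups.
\end{enumerate}

\noindent
\emph{Backward phase.} Mark the first column of every level-$T$ block. Then, for $t=T,\dots,1$:
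\begin{enumerate}
\setcounter{enumi}{2}
\item For each block $F$ frozen in round $t$, let $c$ be the index of the marked column of its partner. Mark column $c$ in each of the $R-1$ blocks that form the partner. Declare the agents in column $c$ of $F$ to be \emph{winners}, and let $F'$ be $F$ with that column deleted.
\item Run $\textsc{Mark}_{k-1}$ on the list of these blocks $F'$. In each $F$, mark the column that was marked in $F'$. Now every level-$(t-1)$ block has a marked column.
\end{enumerate}
\end{framed}

If the input has $N$ blocks, then round $t$ produces $N/R^t$ level-$t$ blocks and $N/R^t$ frozen blocks. This number is a multiple of $R^{T(k-2)}$, and the frozen blocks of one round have equal height. So the recursive calls are valid.

We arrange as many agents as possible into blocks of height $1$ and width $K$, subject to the number of blocks being a multiple of $R^{T(K-1)}$. Since $R^T\ge3K/\delta$, the number of unused agents is less than $KR^{T(K-1)}\le\delta R^L/3\le\delta m/3$. We run $\textsc{Mark}_K$ on these \emph{initial} blocks. An agent is \emph{light} if it lies in the marked column of its initial block.

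\smallskip\noindent{\bf Property (a).}
Suppose that all agents passed to a call have been in the same number of contests. This holds for the first call. The agents taking part in round $t$ have been in exactly $t-1$ further contests. The agents passed to the recursive call for round $t$ have been in exactly $t$ further contests, so the hypothesis holds for that call too. Different recursive calls made by one call involve disjoint sets of agents. Hence an agent is in at most $T$ contests for each width, and in at most $KT=L$ contests overall.

\smallskip\noindent{\bf Property (b).}
We claim that in every block that is ever formed, the light agents are exactly those in the marked column. This holds for the initial blocks by definition. We continue by induction in the order in which blocks are formed. A stacked block has the same marked index as each of its parts, by step~3, so the claim passes from the parts to the stack. The marked columns of $F$ and $F'$ consist of the same agents, by step~4, so the claim passes from $F$ to $F'$.

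Now consider a winner in column $c$ of a block $F$ frozen in round $t$. It is not light, because the marked column of $F$ belongs to $F'$. The other members of its round-$t$ contest lie in column $c$ of the partner of $F$, so they are light.

It remains to check that this contest is the last one of the winner. The block $F$ takes no part in later rounds of the current call. The winner is not in $F'$, and the other recursive calls of the current call do not involve $F$. Finally, each enclosing call has already finished its forward phase, and its remaining recursive calls involve other agents.

\smallskip\noindent{\bf Property (c).}
The numbers and shapes of all blocks do not depend on the random draws, so neither does $|W|$. Let $\nu_k$ be the fraction of the agents passed to $\textsc{Mark}_k$ that do not become winners. The level-$T$ blocks contain a fraction $\gamma=(1-1/R)^T\le\delta/(3K)$ of these agents. All other agents are frozen, and a fraction $(k-1)/k$ of them is passed to recursive calls. Thus $\nu_1=1$ and
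\[
\nu_k=\gamma+(1-\gamma)\,\frac{k-1}{k}\,\nu_{k-1}.
\]
So $k\nu_k\le k\gamma+(k-1)\nu_{k-1}$, which gives $\nu_K\le1/K+K\gamma\le2\delta/3$. Adding the unused agents, at most $\delta m$ agents are not winners.

\smallskip\noindent{\bf Property (d).}
The number and order of the random draws are fixed in advance. Moreover, the procedure never looks at which agents a block contains. By induction on $k$, the \emph{indices} of the columns marked by a call are therefore functions of the draws made during that call. More precisely, the marked indices of the level-$t$ blocks depend only on the draws in rounds $t+1,\dots,T$ and in the recursive calls for those rounds. All these draws are made after the draws of round $t$.

Fix a call, a round $t$ and a group in that round, whose blocks have height $h$. Condition on the coins of the strategy and on all draws made before round $t$. This fixes the contests of round $t$ and the shares in them. Let $S(b,c)$ be the total share given in this round to column $c$ of the $b$th block of the group. Each column index corresponds to $h$ contests of the group, so
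\[
\sum_{b=1}^R S(b,c)\le h\qquad\text{for every }c .
\]
Let $b^*$ be the index of the frozen block, and let $c^*$ be the marked index of its partner. The group produces $h$ winners in step~3, and their total share in their last contests is $S(b^*,c^*)$. By the previous paragraph, under our conditioning $b^*$ is uniform and independent of $c^*$. Hence $\E[S(b^*,c^*)]\le h/R$. Summing over all calls, rounds and groups proves (d). \qed

\section{Correcting the Parameters for $\ell_p$-Norms}\label{sec:lp}

We now prove Theorem~\ref{thm:lp}. Let $\beta=\kappa/p\in(0,1]$. The algorithm combines the predicted shares with the potential $\sum_i\ell_i^p$ that underlies the greedy algorithm of~\cite{AAG95}.

\begin{framed}
\noindent{\bf Algorithm.} When item $j$ arrives, let $\ell_i$ be the current loads and let $\hat x_i=x_{i,j}(\hw)$. Agents with $\hat x_i=0$ receive nothing. For each other agent, define the cost per unit of a share $x>0$ as
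\[
c_i(x)=\frac{(\ell_i+p_{i,j}\,x)^p-\ell_i^p}{x}.
\]
Give these agents the positive shares $x_i$ that sum to $1$ and satisfy
\[
x_i\cdot c_i(x_i)^\beta=\mu\cdot\hat x_i
\]
for a common multiplier $\mu>0$.
\end{framed}

The function $c_i$ is positive, continuous and, by convexity, nondecreasing. So $x\mapsto x\,c_i(x)^\beta$ is an increasing bijection of $(0,\infty)$. Each $x_i$ therefore increases continuously from $0$ to $\infty$ with $\mu$, and exactly one value of $\mu$ makes the shares sum to $1$.

For the analysis, fix $\bw$ and $\eta$. Scale $\bw$ so that $\tau_i=\hat w_i/w_i\in[1,\eta]$ for all $i$, and define
\[
\lambda_i=\tau_i^{-1/\kappa}\in[\eta^{-1/\kappa},1],
\qquad
\|y\|=\Big(\sum_i|\lambda_iy_i|^p\Big)^{1/p}.
\]
Say that agent $i$ is \emph{boosted} on item $j$ if it receives more than $e\cdot x_{i,j}(\bw)$. Let $b_i$ be the load that agent $i$ receives from the items on which it is boosted.

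\begin{lemma}\label{lem:boost}
The final loads satisfy $\|b\|\le e^{-1/\kappa}\,\|\ell\|$.
\end{lemma}

\begin{proof}
Fix an item $j$, and consider only the agents with $g_{i,j}>0$. Write $x_i^*=x_{i,j}(\bw)$ and $u_i=\lambda_i^p\,c_i(x_i)$. The item increases the term $(\lambda_i\ell_i)^p$ of $\|\ell\|^p$ by exactly $x_iu_i$.

The share $\hat x_i$ is proportional to $\tau_ix_i^*$, and $\lambda_i^{p\beta}=1/\tau_i$. So the rule of the algorithm says that
\[
x_i\,u_i^\beta=x_i^*\,\bar u^{\,\beta}
\]
for some $\bar u>0$ that does not depend on $i$. We sum over $i$ and apply Jensen's inequality, using $\beta\le1$:
\[
\bar u^{\,\beta}=\sum_i x_iu_i^\beta\ \le\ \Big(\sum_i x_iu_i\Big)^\beta .
\]
A boosted agent has $x_i>e\,x_i^*$, and hence $u_i<e^{-1/\beta}\bar u$. Therefore
\[
\sum_{i\text{ boosted on }j}x_iu_i\ \le\ e^{-1/\beta}\,\bar u\ \le\ e^{-1/\beta}\sum_i x_iu_i .
\]

Sum this inequality over all items. The right side becomes $e^{-p/\kappa}\|\ell\|^p$. For the left side, note that at any time the boosted load of agent $i$ is at most its total load. By convexity, an item on which $i$ is boosted increases $(\lambda_i\ell_i)^p$ by at least as much as it increases $(\lambda_ib_i)^p$. So the left side sums to at least $\|b\|^p$.
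\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
By the definition of boosting, $\ell_i\le b_i+e\,\ell_i(\bw)$ for every $i$. Lemma~\ref{lem:boost} and the triangle inequality give
\[
\|\ell\|\ \le\ e^{-1/\kappa}\|\ell\|+e\,\|\ell(\bw)\| .
\]
Since $1-e^{-1/\kappa}\ge1/(1+\kappa)$, we get $\|\ell\|\le e(1+\kappa)\|\ell(\bw)\|$. The theorem follows because $\eta^{-1/\kappa}\|y\|_p\le\|y\|\le\|y\|_p$ for every $y$.
\end{proof}

\begin{remark}
Suppose that $\eta$ is unknown, but a bound $V\ge\|\ell(\bw)\|_p$ is known. Run fresh copies of the algorithm in phases, with $\kappa=1,2,4,\dots$. If an item would raise the norm of the loads of the current phase above $e^2(1+\kappa)V$, pass it to the next phase. Once $\kappa>p$, use the $O(p)$-competitive algorithm on the remaining items. A phase with $\ln\eta\le\kappa\le p$ never ends, by Theorem~\ref{thm:lp} applied to its items. Summing over the phases, the final norm is $O(\min\{p,1+\log\eta\})\cdot V$.
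\end{remark}

The matching lower bound comes from the usual halving instance~\cite{ANR95}, which was used for makespan in~\cite[Lemma 5.6]{CP23}. We include the calculation for $\ell_p$-norms.

\begin{lemma}\label{lem:lp-lower}
Let $\e\in(0,1)$, $D=1+\lceil1/\e\rceil$ and $T=\lfloor\min\{p,\log_D\eta,\log m\}\rfloor$. For every randomized online algorithm that is given $\hw=\mathbf 1$, there are an instance with $m$ agents and a $(1+\e)$-optimal vector $\bw$, to which $\hw$ is $\eta$-approximate, such that $\E[\ALG]\ge\frac{T+2}{8}\,\|\ell(\bw)\|_p$.
\end{lemma}

\begin{proof}
We use $2^T$ agents, indexed by $\{0,1\}^T$. The remaining agents have infinite weights and parameter $1$. Choose a string $\sigma$ uniformly at random, and let $d(i)$ be the length of the longest common prefix of $i$ and $\sigma$. For $t=1,\dots,T$, item $t$ has weight $2^{T-t+1}$ for the $2^{T-t+1}$ agents with $d(i)\ge t-1$. A last item has weight $2$ for agent $\sigma$. All other weights are infinite.

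When item $t$ arrives, $\sigma$ is uniform among the agents that can use it. So the expected final load of $\sigma$ is at least $T+2$. Fix a string $\sigma$ for which this holds.

Let $w_i=D^{-d(i)}$. Half of the agents that can use item $t$ have $d(i)=t-1$. Hence this item adds at most $2D^{t-1-d(i)}$ to the load of an agent $i$ that can use it. Summing the geometric series, every load is at most $2D/(D-1)\le2(1+\e)$, including that of $\sigma$. The loads of any finite-cost allocation sum to $2^{T+1}$, so $\OPT\ge2\cdot2^{T/p}$. Thus $\bw$ is $(1+\e)$-optimal, and $\|\ell(\bw)\|_p\le2(1+\e)2^{T/p}\le8$.
\end{proof}

\section{The Lower Bound for General Norms}\label{sec:norms}

In the halving instance, one agent is offered many items, and this forces the true parameters far apart. We avoid this with a norm that adds up the loads of several agents, each of which is offered at most one item.

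\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $R=1+\lceil1/\e\rceil$. The agents are the pairs $(c,t)$ with $c\in\{1,\dots,R\}^T$ and $t\in\{1,\dots,T\}$. The agents with the same $c$ form a \emph{cluster}, and the norm is the largest total load of a cluster:
\[
f(\ell)=\max_c\sum_{t=1}^T|\ell_{c,t}| .
\]
Choose a cluster $\sigma$ uniformly at random. A cluster is \emph{alive} at step $t$ if it agrees with $\sigma$ in the first $t-1$ coordinates. There are $N_t=R^{T-t+1}$ such clusters. Item $t$ has weight $N_t$ for each agent $(c,t)$ with $c$ alive, and infinite weight for all other agents.

The first item alone shows that $\OPT\ge1$. When item $t$ arrives, $\sigma$ is uniform among the alive clusters, so agent $(\sigma,t)$ receives expected load $1$. Hence $\E[\ALG]\ge T$ for some fixed $\sigma$.

Let $\hw=\mathbf 1$. Set $w_{c,t}=1$ if $c$ agrees with $\sigma$ in the first $t$ coordinates, and $w_{c,t}=\eta$ otherwise. The agents that can use item $t$ have average parameter
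\[
Z=\frac{1+(R-1)\eta}{R}\ \ge\ \frac{\eta}{1+\e},
\]
and each of them receives load $w_{c,t}/Z$. In any cluster, at most one agent has both parameter $\eta$ and positive load. Therefore
\[
f(\ell(\bw))\ \le\ \frac{T+\eta}{Z}\ \le\ (1+\e)(1+T/\eta).
\]

\smallskip\noindent{\bf A symmetric norm.}
Number the agents above as $a=1,\dots,TR^T$, and let $Q=1+\lceil2T/\e\rceil$. Replace agent $a$ by a \emph{team} of $Q^{2a}$ agents, each with weights $Q^ap_{a,j}$. Let $\Top_k(\ell)$ be the sum of the $k$ largest absolute values of the entries of $\ell$, and define
\[
\tilde f(\ell)=f(z),\qquad\text{where } z_a=Q^{-a}\,\Top_{Q^{2a}}(\ell).
\]
This is a maximum of sums of monotone symmetric norms, so it is a monotone symmetric norm.

An allocation in the new instance induces one in the old instance, online, by adding up the shares within each team. Let $y$ be the induced load vector. Team $a$ has total load $Q^ay_a$, so $z_a\ge y_a$ and $\tilde f(\ell)\ge f(y)$. The lower bounds on $\OPT$ and $\E[\ALG]$ therefore carry over.

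Give each member of team $a$ the predicted parameter $Q^{-(2+\alpha)a}$ and the true parameter $w_aQ^{-(2+\alpha)a}$. The predicted vector is $\eta$-approximate to the true one. Under the true parameters, team $a$ receives exactly the shares that agent $a$ received before, and it splits them evenly. So each member has load $Q^{-a}y_a$, where $y$ is now the old vector $\ell(\bw)$. Hence
\[
z_a\ \le\ Q^{-a}\sum_b\min\{Q^{2a},Q^{2b}\}\,Q^{-b}y_b
=\sum_bQ^{-|a-b|}y_b\ \le\ y_a+\frac{2f(y)}{Q-1}.
\]
A cluster has $T$ coordinates, so $f(z)\le(1+\e)f(y)\le(1+\e)^2(1+T/\eta)$.
\end{proof}

\section{Conclusion and Future Directions}

With many agents, the loss $\eta$ that comes from trusting the learned parameters is optimal for Nash welfare and for some symmetric norms, while for $\ell_p$-norms it can be reduced to $O(\log\eta)$. Two questions remain open. First, our Nash welfare instances have exponentially many agents. This is necessary when monopolist values are known, but we do not know whether it is necessary without them. Second, it would be interesting to characterize the norms that admit a logarithmic loss. The sum of the $k$ largest loads is a natural next case.

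\end{document}
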